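# Optimal Convergence Rates for Variance-Reduction Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is a standard way to control minibatch noise in stochastic gradient MCMC (SG-MCMC). With $N$ data and a budget of $T$ single-datum gradients, existing mean square error (MSE) guarantees for such samplers decay no faster than $1/T$. We show that this rate can be beaten, and determine the optimal one. For log-likelihoods with $r\ge2$ bounded derivatives in dimension $d\ge3$, we construct a gradient-only Markov chain whose sample average has MSE $O\big(N^2T^{-1}(N/T)^{2r/d}\big)$, and we prove a matching lower bound for all estimators. The chain stores its old gradients on a tree, and its mean minibatch size falls below one as the budget grows. On a bounded domain we also remove the mixing assumption and locate, up to logarithms, the budget at which estimation becomes possible. For analytic, strongly log-concave models in high dimension, the optimal exponent of $1/T$ among samplers is $\log N/\log d$.

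## 1 Introduction

SG-MCMC makes Bayesian inference scalable by reading only a minibatch in each iteration (Welling and Teh 2011). The resulting noise can be reduced by comparing the current gradient with an *old gradient* (Dubey et al. 2016). For one such scheme, vrSG-MCMC, Chen, Wang, Zhang, Su and Carin (2017) give the bound

$$
\mathrm{MSE}=O\Big(\frac{A_M-\lambda_M+mh}{L}+\frac1{Lh}+h^{2K}\Big).\tag{1}
$$

Here $L$ counts iterations, $h$ is the stepsize, $K$ is the order of the integrator and $m$ is the lifetime of the old gradient. The noise level $A_M$ is of order $N^2$ for a fixed minibatch size, and $\lambda_M$ is the gain from variance reduction. Optimizing $h$ gives the rate $T^{-2K/(2K+1)}$. Exact and high-accuracy subsampling methods improve this to $1/T$.

Two questions remain: *i)* how small can variance reduction make the MSE at a given budget? and *ii)* which old gradients and minibatch sizes achieve this? For *(i)* we prove a lower bound that applies to every algorithm. For *(ii)* we give a sampler that attains it, called tree-anchored SG-MCMC (taSG-MCMC).

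To state the results, let $\rho$ be the posterior and $\phi$ a test function. The posterior average $\bar\phi=\int\phi\,d\rho$ is estimated by the sample average $\hat\phi_L=\frac1L\sum_{l=1}^L\phi(\theta_l)$, and the MSE is $\mathbb E(\hat\phi_L-\bar\phi)^2$. For Lipschitz gradients, our main theorem replaces the whole right side of (1) by

$$
O\Big(\frac{N^2}{T}\Big(\frac NT\Big)^{4/d}\Big).
$$

Thus variance reduction can gain a power of the number of data passes. Smoother likelihoods give a larger power, and concentrated posteriors give a smaller prefactor.

Two limitations should be stated at the outset. First, the budget counts gradient evaluations, and most iterations of our chain eventually read no data. Proposition 6 gives a variant whose total running time is nearly linear in $T$. Second, with only two derivatives the gain is substantial only in low dimension. Like (1), that result is about $N$ and $T$ at fixed $d$. Theorem 8 treats growing dimension under stronger smoothness.

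## 2 Preliminaries

Write the posterior on $\Theta\subseteq\mathbb R^d$ as

$$
\rho\propto e^{-U},\qquad U=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(\theta)=-\log p(\theta)-N\log p(\mathbf d_i\mid\theta).
$$

Vectors carry the Euclidean norm $|\cdot|$, and higher derivatives carry the operator norm.

**Assumption 1 (budget).** Evaluating one $\nabla f_i$ at one point costs one unit. An algorithm has budget $T$ if its expected cost, including preprocessing, is at most $T$. Arithmetic is exact.

**Assumption 2 (smoothness).** We have $d\ge3$, and $\Theta$ is $\mathbb R^d$ or an open ball or cube centered at $0$. For an integer $r\ge2$, every $\nabla^{r-1}f_i$ is $B$-Lipschitz on $\Theta$.

The case $r=2$ is the usual Lipschitz-gradient condition. If the log-prior and the log-likelihoods have $r$th derivatives of order one, then $B=O(N)$.

Our chain is built on a proposal density $q(\theta,\theta')$ and an initial law $\mu$. Both may use stored old gradients, but neither reads new data.

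**Assumption 3 (base sampler).** The exact Metropolis–Hastings chain for $\rho$ with proposal $q$ has spectral gap at least $\gamma>0$, and $\mu\le M\rho$. If $\theta\sim\rho$ and $\theta'\sim q(\theta,\cdot)$, then $\mathbb E|\theta|^{4r}$ and $\mathbb E|\theta'|^{4r}$ are at most $R^{4r}$.

This replaces the assumption on the Poisson equation behind (1). Corollary 5 derives it from a moment condition, and Theorem 7 dispenses with it. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and $d$, and $C_r$ depends only on $r$. We put $b=\binom{d+r-2}{r-2}$, so $b=1$ when $r=2$.

## 3 Tree-Anchored SG-MCMC

We first bound what any method can achieve. We then describe the algorithm, compare it with earlier ones, and give its convergence rates. Proofs are in the supplementary material.

### 3.1 The limit of variance reduction: a theoretical perspective

A budget $T$ allows each datum to be examined at about $T/N$ places. Features finer than $(N/T)^{1/d}$ are therefore mostly unseen. They can have height $B(N/T)^{r/d}$, and their average effect has to be estimated by sampling.

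**Theorem 1.** *Let $\Theta$ be the unit ball. There is a smooth $\phi:\Theta\to[0,1]$ such that, for all $B>0$ and $T\ge N$, every estimator of $\bar\phi$ with budget $T$ has*

$$
\mathrm{MSE}\ \ge\ \frac cT\min\Big\{N,\ B^2\Big(\frac NT\Big)^{2r/d}\Big\}
$$

*on some model satisfying Assumption 2. This holds even if a query returns the value and all derivatives of $f_i$.*

For large $T$ the second entry is the minimum. The same rate in $N$ and $T$ is a lower bound for strongly log-concave posteriors on $\mathbb R^d$ (Appendix C).

### 3.2 An algorithm that reaches the limit

We keep old gradients at many *anchors*. This alone loses a power of the resolution: anchors at spacing $\Delta$ leave a gradient error of order $B\Delta^{r-1}$, whereas Theorem 1 corresponds to $B\Delta^r$.

To recover that power, we join the anchors in a dyadic tree of depth $J$ rooted at $0$. The difference $U(\theta)-U(0)$ is the integral of $\nabla U$ along the tree to an anchor near $\theta$, and then along one short segment. Long edges are few, so we can afford to cover them densely with old gradients.

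**Lemma 2.** *Fix $R>0$ and $J\ge0$, and put*

$$
D(\theta)=R(1+|\theta|/R)^2,\qquad \varepsilon(\theta)=2^{r+2}B\big(2^{-J}D(\theta)\big)^r.
$$

*Under Assumption 2 there is a set of at most $5b\,2^{(J+3)d}$ points, or $b$ points if $J=0$, with the following property. Once $\nabla U$ is stored at these points, for every $\theta\in\Theta$ we can compute a number $\tilde U(\theta)$ at no cost, and draw a random variable $Z$ at expected cost at most $r+1$, such that*

$$
\mathbb EZ=U(\theta)-U(0)-\tilde U(\theta),\qquad |Z|\le\varepsilon(\theta).
$$

For $r=2$, $Z$ is a scaled component of the familiar difference $\nabla f_i(y)-\nabla f_i(\tilde y)$. Here $i$ is a random datum, $y$ is a random point of the path, and $\tilde y$ is a nearby point with a stored gradient.

We turn these draws into a density estimate with the Poisson estimator (Wagner 1988; Beskos et al. 2006). For a mean minibatch size $n>0$, draw $k\sim\mathrm{Poisson}(n)$ and independent copies $Z_1,\dots,Z_k$ of $Z$, and set

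$$
\hat p(\theta)=e^{-\tilde U(\theta)-\varepsilon(\theta)}\prod_{j=1}^k\Big(1+\frac{\varepsilon(\theta)-Z_j}{n}\Big).\tag{2}
$$

**Lemma 3.** *The variable $W=\hat p(\theta)e^{U(\theta)-U(0)}$ is positive, with $\mathbb EW=1$ and $\mathbb EW^2\le\exp(4\varepsilon(\theta)^2/n)$.*

We choose $n(\theta)=4\varepsilon(\theta)^2$, even when this is far below one. The rare nonempty minibatch then produces a large weight, but the second moment stays bounded.

> **Algorithm 1: taSG-MCMC**
>
> **Input:** $q$, $\mu$, $R$, depth $J$, length $L$.
>
> 1. Compute and store the old gradients of Lemma 2.
> 2. Draw $\theta_1\sim\mu$. With $n=n(\theta_1)$ and $\varepsilon=\varepsilon(\theta_1)$, draw $\mathrm{Poisson}(n+2\varepsilon)$ copies of $Z$. Keep each with probability $(n+\varepsilon-Z)/(n+2\varepsilon)$, and form $\hat p_1$ from the kept copies by (2).
> 3. For $l=1,\dots,L-1$:
>    - Draw $\theta'\sim q(\theta_l,\cdot)$ and a fresh $\hat p'=\hat p(\theta')$. If $\theta'\notin\Theta$, put $\hat p'=0$.
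>    - With probability $1\wedge\dfrac{\hat p'\,q(\theta',\theta_l)}{\hat p_l\,q(\theta_l,\theta')}$, set $(\theta_{l+1},\hat p_{l+1})=(\theta',\hat p')$. Otherwise repeat the current pair.
>
> **Output:** $\theta_1,\dots,\theta_L$.

Step 3 is a pseudo-marginal update (Andrieu and Roberts 2009), so there is no discretization bias. The algorithm needs neither likelihood values nor $\phi$. It stores $O(T/N)$ gradients and no per-datum table.

### 3.3 Comparison with existing variance-reduction samplers

The table shows how the guarantees depend on $T$ for a fixed model, after tuning.

| Method | MSE |
|---|---|
| SGLD and SVRG-LD (Chen, Ding and Carin 2015; Dubey et al. 2016) | $T^{-2/3}$ |
| vrSG-MCMC, bound (1) as stated | $T^{-2K/(2K+1)}$ |
| SVRG-UBU and SAGA-UBU (Lu, Ye and Zhou 2025) | $T^{-4/5}$ |
| Unbiased or high-accuracy methods (Lee, Shen and Tian 2021; Chada et al. 2023; Chen, Chewi, Daskalakis and Rakhlin 2026) | $T^{-1}$ up to logarithms |
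| **taSG-MCMC** | $T^{-1-2r/d}$ |

The exponent $1+2r/d$ is classical for randomized quadrature of a single function (Bakhvalov 1959). Quadrature based on values of the full potential has only $T/N$ nodes, which gives the order $B^2(N/T)^{1+2r/d}$. Our bound is smaller by a factor $N$ and uses gradients alone.

### 3.4 Convergence rate

**Theorem 4 (main result).** *Suppose Assumptions 1–3 hold and $T\ge12bN$. Then $J$ and $L$ can be chosen so that Algorithm 1 has budget $T$ and, for every $\phi\in L^2(\rho)$,*

$$
\mathbb E(\hat\phi_L-\bar\phi)^2\ \le\ C_r\,\frac{M^2\operatorname{Var}_\rho(\phi)}{\gamma}\cdot\frac{B^2R^{2r}}{T}\Big(\frac NT\Big)^{2r/d}.
$$

The constant $C_r$ does not depend on the dimension, and $\phi$ need not be smooth. The proof also answers the question about minibatch size. Up to half the budget goes to old gradients, and the mean minibatch size is $O\big(MB^2R^{2r}(N/T)^{2r/d}\big)$.

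**Corollary 5.** *Suppose Assumptions 1 and 2 hold with $\Theta=\mathbb R^d$ and $B=O(N)$. Suppose also that $\nabla U$ is Lipschitz and $\rho$ has a finite moment of order $d+4r+1$. Then, for $T\ge12bN$ and an explicit choice of $q$ and $\mu$,*

$$
\mathbb E(\hat\phi_L-\bar\phi)^2=O\Big(\operatorname{Var}_\rho(\phi)\,\frac{N^2}{T}\Big(\frac NT\Big)^{2r/d}\Big).
$$

*As in (1), the hidden constant may depend on the posterior.*

**Remark 1.** Consider a regular Bayesian model at fixed $d$, with mode $0$, $B=O(N)$ and $\nabla^2U\asymp NI$. A Gaussian independence proposal and a Gaussian initial law give $\gamma,M\asymp1$ and $R\asymp N^{-1/2}$. The bound becomes $\operatorname{Var}_\rho(\phi)N^{2-r}T^{-1}(N/T)^{2r/d}$, with a constant independent of $N$.

For smooth $\phi$, the data-free iterations can be avoided by evaluating (2) at stratified points instead of along a chain.

**Proposition 6.** *Suppose Assumption 2 holds on $\Theta=(-1,1)^d$, $|\phi|\le1$, and the $C^r$ norms of $\rho$ and $\rho\phi$ are at most $\Lambda$. For $T\ge CN$ there is an estimator with budget $T$, using $O(T\log T)$ expected arithmetic operations and $O(T)$ values of $\phi$, whose MSE is at most $C\Lambda^2(1+B^2N^{2r/d})\,T^{-1-2r/d}$.*

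### 3.5 Convergence without a mixing assumption

For a multimodal posterior, a generic proposal may have an exponentially small gap. We can instead learn a good proposal from old gradients computed on *minibatches*, the device used by Chen et al. (2017), with sizes that decrease down the tree. Define

$$
T_0=N+B^{d/r}+B^{d/r}N^{1-d/(2r)}.
$$

**Theorem 7.** *Let $\Theta$ be the unit ball. Let $\mathrm{MSE}^*$ be the minimax MSE at budget $T\ge3$ over all models satisfying Assumption 2 and all $|\phi|\le1$.*

1. *If $T\le T_0/\big(C\log^C(2+N+B)\big)$, then $\mathrm{MSE}^*\ge c$.*
2. *If $T\ge CT_0\log^4T$, then*
$$
c\,\frac{B^2}T\Big(\frac NT\Big)^{2r/d}\le\mathrm{MSE}^*\le C\,\frac{B^2}T\Big(\frac NT\Big)^{2r/d},
$$
*and Algorithm 1 with a learned proposal attains the upper bound.*

The minimax MSE is therefore known up to constants outside a logarithmic window of budgets. For $B=N$, the threshold is $T_0\asymp N^{\max\{d/r,\ 1+d/(2r)\}}$.

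### 3.6 Convergence in high dimension

Because $C_r$ is independent of $d$, more smoothness can offset a growing dimension. Let $\mathcal G$ be the class of models on the unit ball with

$$
\|\nabla^kf_i\|\le k!\,N\ \ (k\ge2),\qquad \nabla^2U\succeq\tfrac N2I,\qquad \nabla U(0)=0.
$$

**Theorem 8.** *Fix $a>1$ and $t\ge a+1+2/(a-1)$. Let $N=\lceil d^a\rceil$ and $T=\lceil d^t\rceil$. Let $\mathrm{MSE}^*_{\mathcal G}$ be the minimax MSE over $\mathcal G$ and $|\phi|\le1$, among algorithms whose queries do not depend on $\phi$. For all sufficiently large $d$,*

$$
\frac{c_{a,t}}{Nd}\Big(\frac NT\Big)^a\le\mathrm{MSE}^*_{\mathcal G}\le C_{a,t}\,d\,\Big(\frac NT\Big)^a.
$$

The two sides differ by a factor of order $Nd^2$, whose exponent does not depend on $t$. In this sense the optimal exponent over polynomial budgets is $a=\log N/\log d$. For example, $N=d^2$ gives $T^{-2}$.

## 4 Related Work

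The Poisson-equation analysis of SG-MCMC is due to Chen, Ding and Carin (2015) and Vollmer, Zygalakis and Teh (2016). Old gradients come from SVRG (Johnson and Zhang 2013). Recent analyses obtain second-order bias through variance reduction (Lu, Ye and Zhou 2025) or noise correction (Ye et al. 2026).

Exact subsampling with a single anchor is developed by Bierkens, Fearnhead and Roberts (2019), Cornish et al. (2019), and Prado, Nemeth and Sherlock (2024). Cornish et al. already obtain mean minibatch sizes below one from higher-order Taylor expansions. Quiroz et al. (2021) use Poisson estimators in subsampling MCMC. Chen, Chewi, Daskalakis and Rakhlin (2026) combine Poisson products with stochastic gradients integrated along a path. Andrieu and Vihola (2015) and Doucet et al. (2015) compare pseudo-marginal chains with their exact counterparts, and Appendix B is an argument of that kind. Growing sets of anchors appear in local approximation MCMC (Conrad et al. 2016).

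With exact evaluations of the target, rates beyond $1/T$ are known from stratification (Bakhvalov 1959; Haber 1969) and control functionals (Oates, Girolami and Chopin 2017). The bump constructions in our lower bounds follow Bakhvalov. The learned proposal adapts multilevel parametric integration (Heinrich and Sindambiwe 1999). The threshold $B^{d/r}$ is known for a single potential (Holzmüller and Bach 2023). Routing many paths through a few long edges is familiar from branched transport (Xia 2003). To our knowledge, the tree estimator of Lemma 2 and the resulting optimal rates in $N$ and $T$ are new.

## 5 Conclusion

Keeping old gradients on a tree lets a minibatch sampler converge polynomially faster than the Monte Carlo rate, and no estimator has a better worst-case rate in fixed dimension. The logarithmic window in Theorem 7 and the prefactor in Theorem 8 remain open. We have not evaluated the algorithm empirically.

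---

# Supplementary Material

## A Proofs for the Estimator

### Proof of Lemma 2

**Anchors.** Map $\theta$ to $u=\theta/(R+|\theta|)$ in the unit ball. Put $u_0=0$. For $k\ge1$, obtain $u_k$ by rounding each coordinate of $u$ toward zero to a multiple of $2^{-k}/\sqrt d$. Then $|u-u_k|\le2^{-k}$ for all $k\ge0$. The level-$k$ anchor of $\theta$ is

$$
c_k=\frac{Ru_k}{1-|u_k|}.
$$

It determines $c_{k-1}$, so the anchors form a tree. No coordinate of $c_k$ exceeds that of $\theta$ in absolute value, so $c_k\in\Theta$.

The map $v\mapsto Rv/(1-|v|)$ has Jacobian norm $R/(1-|v|)^2$. This is at most $D=D(\theta)$ when $|v|\le|u|$. Hence

$$
|\theta-c_k|\le2^{-k}D,\qquad |c_k-c_{k-1}|\le2^{1-k}D.\tag{3}
$$

For $k\ge1$, the grid cubes centered at the possible $u_k$ are disjoint and lie in the ball of radius $5/4$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $2^{(k+3)d}$ level-$k$ anchors.

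Within this proof, set $c_{J+1}=\theta$. For $f\in\{f_1,\dots,f_N,U\}$, define

$$
y_k(t)=c_{k-1}+t(c_k-c_{k-1}),\qquad g_k^f(t)=\langle\nabla f(y_k(t)),c_k-c_{k-1}\rangle.
$$

Then $f(\theta)-f(0)=\sum_{k=1}^{J+1}\int_0^1g_k^f$. Write $\varepsilon_*=B(2^{-J}D)^r$.

**Tree edges.** For $k\le J$, cut $[0,1]$ into $6^{J-k}$ equal pieces. On each piece, interpolate $g_k^f$ at $r-1$ fixed distinct nodes by a polynomial of degree $r-2$. Call the result $I_k^f$. By (3), the $(r-2)$th derivative of $g_k^f$ has Lipschitz constant at most $B(2^{1-k}D)^r$. The interpolation remainder formula gives

$$
|g_k^f-I_k^f|\le B(2^{1-k}D)^r\,6^{-(J-k)(r-1)}\le2^r(2/3)^{J-k}\varepsilon_*,\tag{4}
$$

because $2^r/6^{r-1}\le2/3$.

**Stencils.** At a level-$k$ anchor $c$, take the $b$ points $c+\delta\alpha$, where $\alpha\in\mathbb N_0^d$, $\sum_j\alpha_j\le r-2$ and $\delta=\tau2^{-k}R$. For small $\tau>0$ they lie in $\Theta$. Let $G_kf$ be the unique vector polynomial of degree at most $r-2$ that interpolates $\nabla f$ at these points.

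Let $\mathsf Tf$ be the Taylor polynomial of $\nabla f$ at $c$ of the same degree, so that $|\nabla f-\mathsf Tf|(y)\le B|y-c|^{r-1}$. Interpolation reproduces $\mathsf Tf$. Therefore, if $s\ge2^{-k}R$ and $|y-c|\le s$,

$$
|G_kf-\mathsf Tf|(y)\le CB\delta^{r-1}(s/\delta)^{r-2}\le C\tau Bs^{r-1}.\tag{5}
$$

For small $\tau$ and such $y\in\Theta$, it follows that

$$
|\nabla f-G_kf|(y)\le2Bs^{r-1}.\tag{6}
$$

**The last segment.** Put $I_{J+1}^f(t)=\langle G_Jf(y_{J+1}(t)),\theta-c_J\rangle$. Also let $\hat I^f$ be the polynomial of degree $r-2$ that interpolates $g_{J+1}^f$ at $t=0,\tau,\dots,(r-2)\tau$.

Apply (5) with $s=2^{-J}D$, and the same argument in one variable. Both $I_{J+1}^f$ and $\hat I^f$ are then within $C\tau\varepsilon_*$ of $\langle\mathsf Tf(y_{J+1}(t)),\theta-c_J\rangle$. So for a small $\tau$ independent of $\theta$,

$$
|g_{J+1}^f-\hat I^f|\le\varepsilon_*,\qquad |\hat I^f-I_{J+1}^f|\le\varepsilon_*/b.\tag{7}
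$$

**The estimator.** Define $\tilde U(\theta)=\sum_{k=1}^{J+1}\int_0^1I_k^U$. Since $d\ge3$ and $b\ge r-1$, the number of old gradients needed for all $\theta$ is at most

$$
(r-1)\sum_{k=1}^J2^{(k+3)d}6^{J-k}+b\,2^{(J+3)d}\le5b\,2^{(J+3)d}.
$$

For $J=0$, only the $b$ stencil points at the origin are needed.

Denote the $J+2$ differences in (4) and (7) by $E_j^f$, and their stated final bounds by $\varepsilon_j$. Then $\Sigma:=\sum_j\varepsilon_j\le(3\cdot2^r+2)\varepsilon_*\le\varepsilon(\theta)$. Independently draw $i$ and $t\in[0,1]$ uniformly, and $j$ with probability $\varepsilon_j/\Sigma$. Set

$$
Z=E_j^{f_i}(t)\,\Sigma/\varepsilon_j.
$$

Then $|Z|\le\varepsilon(\theta)$, and linearity in $f$ gives the stated mean. Each difference costs at most $r$ gradients, except the last. That one costs $r-1+b$ and is chosen with probability at most $1/b$. The expected cost is at most $r+1$. ∎

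### Proof of Lemma 3

Every factor of the product in (2) is at least one. For a Poisson number of independent factors, $\mathbb E\prod_jF(Z_j)=\exp\{n(\mathbb EF(Z)-1)\}$. Apply this to $F(z)=1+(\varepsilon-z)/n$ and to its square. We get $\mathbb EW=1$ and

$$
\mathbb EW^2=\exp\{\mathbb E(\varepsilon-Z)^2/n\}\le\exp(4\varepsilon^2/n).\qquad∎
$$

## B Proof of Theorem 4 and Its Consequences

### Proof of Theorem 4

**Step 1: invariant and initial laws.** Let $Q_x$ be the law of $W$ at $x$. In the variables $(x,w)$, Step 3 of the algorithm is a Metropolis–Hastings kernel $P$, reversible for

$$
\Pi(dx,dw)=\rho(dx)\,w\,Q_x(dw).
$$

The draws in (2) form a Poisson process with intensity $n\,\mathbb P(Z\in dz)$. Weighting its law by $W$ changes the intensity to $(n+\varepsilon-z)\mathbb P(Z\in dz)$. This is exactly the process simulated in Step 2 of the algorithm. The initial law is thus $\mu(dx)\,wQ_x(dw)\le M\Pi$. Consequently, the expectation of any nonnegative functional of the run is at most $M$ times its stationary value.

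**Step 2: comparison of Dirichlet forms.** Put $\pi(x,y)=\min\{\rho(x)q(x,y),\rho(y)q(y,x)\}$. The gap assumption says that

$$
\mathcal E_0(F):=\tfrac12\iint\pi(x,y)(F(x)-F(y))^2\,dx\,dy\ge\gamma\operatorname{Var}_\rho F.
$$

Let $a(x)=\int\pi(x,y)dy/\rho(x)$. For every measurable set $A$,

$$
\int_Aa\,d\rho\ge\mathcal E_0(1_A)\ge\gamma\rho(A)(1-\rho(A)).
$$

Since $\rho$ has no atoms, $\gamma\le a\le1$ almost everywhere.

Let $m_x=\mathbb E(W\wedge1)$. Lemma 3 gives $\mathbb E[W(W\vee1)]\le1+e<4$. Using $w^2=(w\wedge1)\cdot w(w\vee1)$ and Cauchy–Schwarz, for any function $H$,

$$
(\mathbb E[WH(W)])^2\le4\,\mathbb E[(W\wedge1)H(W)^2].\tag{8}
$$

Taking $H=1$ shows that $m_x\ge1/4$.

For $F\in L^2(\Pi)$, let $\bar F(x)$ and $v(x)$ be the mean and variance of $F(x,\cdot)$ under $(w\wedge1)Q_x(dw)/m_x$. The stationary flow of accepted moves from $(x,w)$ to $(y,w')$ is at least

$$
\pi(x,y)(w\wedge1)(w'\wedge1)\,Q_x(dw)Q_y(dw')\,dx\,dy.
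$$

Hence the Dirichlet form $\mathcal E$ of $P$ satisfies

$$
\begin{aligned}
\mathcal E(F)&\ge\frac1{32}\iint\pi(x,y)\big[(\bar F(x)-\bar F(y))^2+v(x)+v(y)\big]dx\,dy\\
&\ge\frac\gamma{16}\big[\operatorname{Var}_\rho\bar F+\rho(v)\big].
\end{aligned}\tag{9}
$$

**Step 3: the MSE.** Assume $\bar\phi=0$, and write $V=\operatorname{Var}_\rho\phi$. By (8), $|\int w(F-\bar F)\,dQ_x|\le2\sqrt{v(x)}$. Together with (9), this gives

$$
\Pi(\phi F)^2\le V\Big(\sqrt{\operatorname{Var}_\rho\bar F}+2\sqrt{\rho(v)}\Big)^2\le\frac{80V}\gamma\,\mathcal E(F).
$$

Take $F=(1+\delta-P)^{-1}\phi$, for which $\mathcal E(F)\le\Pi(\phi F)$, and let $\delta\downarrow0$. The spectral measure $\nu$ of $\phi$ then satisfies $\int(1-\lambda)^{-1}d\nu\le80V/\gamma$. For $\lambda\in[-1,1)$ we have $L^{-2}\sum_{j,k=1}^L\lambda^{|j-k|}\le2/(L(1-\lambda))$. With Step 1, this yields

$$
\mathbb E(\hat\phi_L-\bar\phi)^2\le\frac{160MV}{\gamma L}.\tag{10}
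$$

**Step 4: the budget.** Let $J$ be the largest positive integer with $5bN2^{(J+3)d}\le T/2$, or $0$ if there is none. The old gradients cost at most $T/2$. Since $b\le(r-1)^d$, in both cases

$$
2^{-J}\le16(10bN/T)^{1/d}\le C_r(N/T)^{1/d}.
$$

By Assumption 3, $\mathbb ED^{2r}\le16^rR^{2r}$ both at a stationary state and at its proposal. In both cases,

$$
\mathbb E\varepsilon^2\le\bar\varepsilon^2:=4^{r+2}16^rB^2R^{2r}4^{-Jr}\le C_rB^2R^{2r}(N/T)^{2r/d}.
$$

Initialization uses at most $1+5M\bar\varepsilon^2$ draws of $Z$ in expectation, and each proposal uses at most $4M\bar\varepsilon^2$. Choose

$$
L=\Big\lfloor\frac{T}{20(r+1)M\bar\varepsilon^2}\Big\rfloor.
$$

Since $T\ge12b\ge4(r+1)$, the chain costs at most $(r+1)(1+5M\bar\varepsilon^2L)\le T/2$. If $L\ge1$, substitution in (10) proves the theorem. If $L=0$, return one draw from $\mu$ without reading data. Its MSE is at most $MV$, which is then within the claimed bound. ∎

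### Proof of Corollary 5

Let $p=d+4r+1$, and let $\beta$ be the Lipschitz constant of $\nabla U$. Let $A_x$ be the unit ball around $x$. Jensen's inequality gives $\rho(A_x)\ge\operatorname{vol}(A_x)e^{-\beta/2}\rho(x)$. Markov's inequality gives $\rho(A_x)=O((1+|x|)^{-p})$. Thus $\rho\le C_\rho\,\omega$ for the probability density $\omega\propto(1+|x|)^{-p}$, which has a finite moment of order $4r$.

Take $q(x,\cdot)=\omega$. Then $\pi(x,y)\ge\rho(x)\rho(y)/C_\rho$, so $\gamma\ge1/C_\rho$. Take $\mu$ uniform on the unit ball, where $\rho$ is bounded below. Assumption 3 holds, and Theorem 4 applies. ∎

### Proof of Proposition 6

Take $R=\sqrt d$ and choose $J$ as above. Then $\varepsilon\le\bar\varepsilon\le CB(N/T)^{r/d}$ throughout the cube. Use $n=\max\{1,4\bar\varepsilon^2\}$ in (2), so that $\operatorname{Var}W\le8\bar\varepsilon^2/n$. If $T<Cn$, the claim is trivial.

Otherwise, split the cube into $L\asymp T/n$ equal cubes $Q$, with a small enough implied constant to respect the budget. Let $I_Q$ be interpolation of degree $r-1$ on a fixed scaled stencil inside $Q$. With independent uniform points $\xi_Q\in Q$, consider the rule

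$$
\sum_Q\Big[\int_QI_Qg+\operatorname{vol}(Q)\,(g-I_Qg)(\xi_Q)\Big].
$$

It is unbiased for $\int g$ and has variance at most $C\|g\|_{C^r}^2L^{-1-2r/d}$. It uses $O(L)$ nodes, with weights $O(1/L)$.

Apply it to $\rho\phi$ and to $\rho$, replacing $\rho$ at each node by $\rho W$ with an independent $W$. The results $X$ and $Y$ estimate $\bar\phi$ and $1$, each with MSE at most

$$
C\Lambda^2\big(L^{-1-2r/d}+\bar\varepsilon^2/T\big).
$$

If $n=1$, then $L\asymp T$. If $n>1$, then $1/L\le C\bar\varepsilon^2/T$. In both cases this has the claimed order.

The ratio $X/Y$ is computable from $\hat p$, because the normalizing constant cancels. After clipping to $[-1,1]$, its error is at most $4(|X-\bar\phi|+|Y-1|)$. Finally, store the path integral up to each leaf. Each evaluation of $\tilde U$ or $Z$ then takes $O(\log T)$ operations. ∎

## C Lower Bounds in Fixed Dimension

Stopping an algorithm after $100T$ queries changes its output with probability at most $1/100$ on any admissible model. To prove $\mathrm{MSE}\ge c\Delta^2$, it therefore suffices to find a random model such that, for any stopped algorithm, with probability at least $1/10$ the model is admissible and the error is at least $\Delta$.

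Let $\rho_0$ be uniform on $\Theta$, and write $\theta^{(1)}$ for the first coordinate. Let $\phi$ be a smooth nondecreasing function of $\theta^{(1)}$, equal to $0$ below $-1/4$ and to $1$ above $1/4$. Fix a closed cube $\mathcal K\subset\Theta\cap\{\theta^{(1)}>1/4\}$.

For a $d$th power $m$, split each of $\mathcal K$ and $-\mathcal K$ into $m$ equal cubes. Let $\psi_Q\in[0,1]$ be scaled copies of one smooth bump, supported inside $Q$ and equal to one on a fixed fraction of it. The models

$$
f_i=-\eta\sum_Q\xi_{iQ}\psi_Q,\qquad |\xi_{iQ}|\le1,\qquad \eta\le cBm^{-r/d},\tag{11}
$$

satisfy Assumption 2. A query reveals at most one coefficient $\xi_{iQ}$. Write $\bar\xi_Q=\frac1N\sum_i\xi_{iQ}$.

### Proof of Theorem 1

Use only the cubes in $\mathcal K$, and set

$$
\delta=c_1/\sqrt T,\qquad m\asymp C_1T/N,\qquad \eta=\min\{\sqrt N,\ cBm^{-r/d}\}.
$$

Under $\mathbb P_0$ the coefficients are independent fair signs. Under $\mathbb P_\delta$ they are independent signs of mean $\delta$. By the chain rule, the KL divergence between the two transcript laws is at most $100T\delta^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/10$.

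We have

$$
\bar\phi=\frac{\rho_0(\phi)+S}{1+S},\qquad S=\sum_Q\rho_0\big(e^{\eta\bar\xi_Q\psi_Q}-1\big).
$$

For $\lambda\ge0$,

$$
\mathbb E_\delta e^{\lambda\bar\xi_Q}=\big(\cosh(\lambda/N)+\delta\sinh(\lambda/N)\big)^N\ge\mathbb E_0e^{\lambda\bar\xi_Q}+\delta\lambda.
$$

Thus $\mathbb E_\delta S-\mathbb E_0S\ge\Delta:=c\eta\delta$, where $\Delta\le1$.

Under both laws, $\sqrt N\bar\xi_Q$ is sub-Gaussian with mean in $[0,1]$. Hence $\mathbb E(e^{\lambda\bar\xi_Q}-1)^2\le C\lambda^2/N$ for $0\le\lambda\le\sqrt N$. The cubes are independent and have mass at most $1/m$, so

$$
0\le\mathbb E_0S\le C,\qquad \operatorname{Var}S\le\frac{C\eta^2}{Nm}\le\frac{\Delta^2}{90}
$$

once $C_1$ is large.

By Chebyshev's inequality, $S\le\mathbb E_0S+\Delta/3$ under $\mathbb P_0$ and $S\ge\mathbb E_0S+2\Delta/3$ under $\mathbb P_\delta$, each with probability at least $0.9$. The map $S\mapsto\bar\phi$ is increasing, with derivative at least $c$ between these two thresholds. Under the equal mixture of the two laws, every estimator therefore errs by $c\Delta$ with probability at least $(0.9-0.2)/2$. Since $\Delta^2\asymp\eta^2/T$, the theorem follows. ∎

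The proof uses only that the density of $\rho_0$ is bounded above and below on $\mathcal K$, and that $\rho_0(\phi)<1$. We may therefore add $|\theta|^2/2$ to every $f_i$ and work on $\mathbb R^d$. If the bumps are scaled as in (11) with a small constant $B$, every Hessian lies between $I/2$ and $3I/2$. This proves the statement after Theorem 1.

### Proof of Theorem 7, part 1

Let $\ell=\log(2+N+B)$. We show that each term of $T_0$ is necessary, up to a power of $\ell$.

**The term $N$.** For a uniform index $i^*$ and a fair sign, let $f_{i^*}=\pm N\theta^{(1)}$, and let the other components vanish. The two values of $\bar\phi$ differ by a constant. If $T\le cN$, the index is found with probability at most $1/10$.

**The term $B^{d/r}$.** Take $\eta=C\ell$ and the largest $m$ allowed in (11). If none is allowed, then $B\le C\ell$ and the first case suffices.

Choose $Q^*$ uniformly among the $2m$ cubes, and put $f_i=-\eta\psi_{Q^*}$ for all $i$. Since $\log(2m)=O(\ell)$, a large enough $C$ gives $\rho(Q^*)\ge0.9$. Thus $\bar\phi\ge0.9$ or $\bar\phi\le0.1$, according to the side containing $Q^*$. If $T\le cm$, the cube is found with probability at most $1/10$. Here $m\asymp(B/\ell)^{d/r}$.

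**The term $B^{d/r}N^{1-d/(2r)}$.** Take $\delta=C_2\sqrt{\ell/N}$, $\eta=C_3\sqrt{N\ell}$ and the largest allowed $m$. If $\delta>1/2$, then $N\le C\ell$ and the second case suffices. If no $m$ is allowed, the first case suffices.

Otherwise use independent signs, with mean $\delta$ in a uniformly chosen cube $Q^*$ and mean zero elsewhere. For large $C_2$, Hoeffding's inequality puts every $\bar\xi_Q$ within $\delta/4$ of its mean with probability at least $0.99$. On this event, $e^{-U}\le e^{\eta\delta/4}$ outside $Q^*$, while $e^{-U}\ge e^{3\eta\delta/4}$ on a fixed fraction of $Q^*$. For large $C_3$ this gives $\rho(Q^*)\ge0.9$.

Compare with the law in which all signs are fair. Averaged over $Q^*$, the KL divergence of the fair transcript law from the planted one is at most $100T\delta^2/(2m)$. If $T\le cmN/\ell$, the side containing $Q^*$ is therefore misidentified with probability at least $0.4$. Since $m\asymp(B/\sqrt{N\ell})^{d/r}$, the proof is complete. ∎

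## D Proof of Theorem 7, Part 2

The condition $T\ge T_0$ implies $B^2(N/T)^{2r/d}\le N$, so Theorem 1 gives the lower bound.

For the upper bound, take $R=1$, so that $D\le4$. We construct, at expected cost at most $T/2$, a function $\hat U$ such that

$$
\sup_\Theta|\hat U-U+U(0)|\le C.\tag{12}
$$

If $B\le1$, the function $\tilde U$ of depth zero works deterministically. For $B>1$ we allow failure with probability $T^{-1-2r/d}$.

Given (12), take $q(x,\cdot)=\mu\propto e^{-\hat U}$. Then $\gamma\ge c$ and $M\le C$, and Theorem 4 with budget $T/2$ gives the result. On failure the squared error is at most $4$. The budget is still respected, because $\varepsilon\le\bar\varepsilon$ everywhere on $\Theta$.

Assume now that $B>1$. Let $J_1\le J_0$ be the least nonnegative integers with $B2^{-J_1r}\le\sqrt N$ and $B2^{-J_0r}\le1$, respectively. Then $J_0\le C\log T$. To a level-$k$ anchor $c_k$, attach the polynomial

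$$
P_kf(x)=f(c_k)+\int_0^1\langle G_kf(c_k+t(x-c_k)),x-c_k\rangle\,dt.
$$

By (6), $|f-P_kf|\le CB2^{-kr}$ at points of $\Theta$ within distance $O(2^{-k})$ of $c_k$. Along the anchors of $x$, we thus have

$$
U(x)=P_{J_1}U(x)+\sum_{k=J_1+1}^{J_0}(P_kU-P_{k-1}U)(x)+O(1).\tag{13}
$$

At each level-$k$ anchor we use a minibatch of size $n_k=\lceil C_1B^24^{-kr}\log^3T\rceil$.

**Level $J_1$.** Store the old gradients of Lemma 2 for depth $J_1$. They determine $P_{J_1}U-U(c_{J_1})$. Estimate $U(c_{J_1})-U(0)$ by $\tilde U(c_{J_1})$ plus the mean of $n_{J_1}$ copies of $Z$. Each copy is bounded by $CB2^{-J_1r}$.

**Levels $k>J_1$.** Decompose

$$
\begin{aligned}
(P_kf-P_{k-1}f)(x)={}&[P_kf(x)-f(c_k)]-[P_{k-1}f(x)-P_{k-1}f(c_k)]\\
&+\int_0^1\langle(\nabla f-G_{k-1}f)(y_k(t)),c_k-c_{k-1}\rangle\,dt.
\end{aligned}
$$

The two brackets involve only stencil gradients. Take $f=f_i$ for a uniform $i$, and replace the integral by its integrand at a uniform $t$. At cost $O(1)$ this gives a random polynomial $H$ of degree at most $r-1$, with mean $P_kU-P_{k-1}U$.

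By (3) and (6), $|H|\le CB2^{-kr}$ on $\Theta\cap\{|x-c_k|\le4\cdot2^{-k}\}$. This set contains a ball of radius $c2^{-k}$. By equivalence of norms on polynomials, the coefficients of $H$ in the variable $2^k(x-c_k)$ are bounded by $CB2^{-kr}$. Average $n_k$ independent copies of $H$.

**Error and cost.** There are at most $C2^{J_0d}\le CT$ coefficients in total. For large $C_1$, Hoeffding's inequality and a union bound make all their errors at most $1/\log T$, except with probability $T^{-1-2r/d}$. Summing over the levels in (13) gives (12).

The expected cost is at most $CN2^{J_1d}+C\sum_{k=J_1}^{J_0}2^{kd}n_k$. The sequence $2^{kd}B^24^{-kr}$ is geometric, so it is largest at an endpoint. At $J_1$ it is at most

$$
N2^{J_1d}\le C\big(N+B^{d/r}N^{1-d/(2r)}\big),
$$

and at $J_0$ it is at most $2^{J_0d}\le CB^{d/r}$. The total cost is $O(T_0\log^4T)$, as required. ∎

## E Proof of Theorem 8

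Here constants depend only on $a$ and $t$, and $o(1)$ refers to $d\to\infty$.

**Upper bound.** We have $N|\theta|^2/4\le U(\theta)-U(0)\le N|\theta|^2$. Comparing Gaussian integrals shows that the posterior mass outside radius $R=5\sqrt{d/N}$ is at most

$$
2\cdot8^{d/2}e^{-NR^2/8}\le2e^{-2d}.
$$

Restricting to this ball therefore changes $\bar\phi$ by an exponentially small amount.

Take $r=\lceil t-a\rceil+1$, so that $t-a-1\le r-2<t-a$. Then $12bN\le T$ for large $d$, and the depth chosen in Theorem 4 is zero. With $B=r!N$, on the restricted ball we have

$$
\varepsilon^2\le CN^2R^{2r}\le Cd^2(d/N)^{r-2}\le C,
$$

because $(a-1)(r-2)\ge2$. Hence $q(x,\cdot)=\mu\propto e^{-\tilde U}$ satisfies Assumption 3 with $\gamma\ge c$ and $M\le C$. Theorem 4 gives

$$
\mathrm{MSE}\le Cd^2(d/N)^{r-2}/T\le Cd^{\,2-(a-1)(t-a-1)-t}\le Cd\,(N/T)^a.
$$

**Lower bound: the model.** Let $p=\lfloor t-a\rfloor+2\ge3$ and $m=\binom dp$. Then $dT=o(Nm)$. For each $p$-element set $S\subseteq\{1,\dots,d\}$, let $\theta^S$ be the product of the coordinates indexed by $S$. With independent standard Gaussians $A_{iS}$, put

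$$
f_i(\theta)=\frac N2|\theta|^2+\frac{c_0N}{\sqrt d}\sum_SA_{iS}\theta^S,\qquad \bar A=\frac1N\sum_iA_i.
$$

At any $p$ unit vectors, the symmetric multilinear form associated with $A_i$ is Gaussian with variance at most one. A union bound over nets bounds its operator norm by $C\sqrt d$, except with probability $e^{-d}$. The same holds for $\sqrt N\bar A$. With probability $1-o(1)$, all these bounds hold and $|\bar A|^2\le2m/N$. On this event the model is in $\mathcal G$, provided $c_0$ is small.

**Linearization.** Work on that event, and set

$$
x=\sqrt N\theta,\qquad s=c_0N^{1-p/2}/\sqrt d,\qquad g(x)=s\sum_S\bar A_Sx^S.
$$

Then $\rho\propto e^{-g}\rho_0$, where $\rho_0$ is the standard Gaussian restricted to $|x|<\sqrt N$. Put $\eta^2=s^2m/N\asymp(d/N)^{p-1}=o(1)$.

On this ball, $g$ is $C$-Lipschitz and has $\rho_0$-mean zero. Lipschitz functions are sub-Gaussian under a standard Gaussian restricted to a convex set, so $\rho_0(e^{4|g|})\le C$. Gaussian hypercontractivity bounds the $L^8$ norm of a degree-$p$ polynomial by $7^{p/2}$ times its $L^2$ norm. The ball has Gaussian mass at least $1/2$, so $\|g\|_{L^8(\rho_0)}\le C\eta$.

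Using $|e^{-g}-1+g|\le g^2e^{|g|}$ and Hölder's inequality, and then normalizing, we obtain

$$
\|d\rho/d\rho_0-1+g\|_{L^2(\rho_0)}\le C\eta^2.
$$

The functions $\phi_S=\operatorname{sign}(x^S)$ are orthonormal and centered under $\rho_0$. By sign symmetry, $\rho_0(\phi_Sx^{S'})=\kappa1_{\{S=S'\}}$ with $\kappa\ge c$. Bessel's inequality gives

$$
\sum_S\big(\rho(\phi_S)+\kappa s\bar A_S\big)^2\le C\eta^4=o(ms^2/N).\tag{14}
$$

**Information.** Stop the algorithm after $100T$ queries, as in Appendix C. Each query reveals at most $d$ linear functionals of one row $A_i$. By induction on the queries, the rows are conditionally independent Gaussians given the transcript. Their covariances are orthogonal projections whose ranks sum to at least $Nm-100dT$. Therefore

$$
\sum_S\operatorname{Var}(\bar A_S\mid\text{transcript})\ge(1-o(1))\,m/N.
$$

Each summand is at most $1/N$, so all but an $o(1)$ fraction are at least $1/(2N)$.

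Choose $S$ uniformly and independently of the model. It is independent of the transcript, because the queries do not depend on $\phi$. Every estimate of $\bar A_S$ then errs by at least $c/\sqrt N$ with probability at least $1/2$. By (14), every estimate of $\rho(\phi_S)$ errs by at least $cs/\sqrt N$, on a model in $\mathcal G$, with probability at least $1/2-o(1)$. Hence

$$
\mathrm{MSE}^*_{\mathcal G}\ge\frac{cs^2}{N}\ge\frac{cN^{1-p}}{d}\ge\frac{c}{Nd}\Big(\frac NT\Big)^a,
$$

where the last step uses $p-1\le t-a+1$. ∎
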